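# The Expected Complexity of a Levenberg-Marquardt Algorithm for Inverse Problems with Noisy Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The worst-case complexity of the Levenberg-Marquardt algorithm is of order $\epsilon^{-2}$. We show that noise in the data makes the dependence on $\epsilon$ logarithmic, and we determine the price. We assume a Lipschitz gradient, a bounded Jacobian, and strong convexity in all but $k$ of the $n$ unknowns, which is no restriction when $k=n$. These $k$ unknowns range over a bounded set and are observed through a map with uniformly injective Jacobian, with noise of bounded marginal densities. Data assimilation with a noisy background is the model case. The unmodified algorithm then reaches a gradient norm $\epsilon$ in $O(K^k\log(1/\epsilon))$ iterations in expectation, where $K$ is an explicit ratio of problem constants to the noise level. No second derivatives, small residual or Polyak-Łojasiewicz inequality are needed. For every $k\ge3$ and arbitrarily large $K$, we construct smooth problems on which the algorithm, with exact or Cauchy steps, attains this bound up to a factor $(k\log K)^{O(k)}$. The construction also applies to gradient descent with short steps. The smoothed complexity of these methods is therefore logarithmic in the accuracy and exponential in $k$.

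## 1 Introduction

This paper concerns nonlinear least squares problems whose data are measured, and hence noisy. Such problems arise in inverse problems and data assimilation. They are usually nonconvex, and their residual does not vanish at the solution.

The Levenberg-Marquardt (LM) method [13, 14] is the standard tool for solving them, and its theory has two parts. The global part bounds by $O(\epsilon^{-2})$, up to logarithms, the number of iterations needed to reach a gradient norm $\epsilon$ [4, 15, 18]. In the worst case, a polynomial dependence on $1/\epsilon$ is unavoidable already in dimension two [11], and the exponent 2 is optimal on $\mathbb R^n$ for each fixed $n\ge6$ [22]. The local part gives a quadratic rate for zero residuals under an error bound [19], and a linear rate when the residual or the nonlinearity is small [3, 4, 12].

Bergou, Diouane and Kungurtsev [4] designed one algorithm with both kinds of guarantee, and named noisy data as a subject for future work. The two guarantees remain disconnected, because nothing bounds the time at which the local regime starts. Global bounds of order $\log(1/\epsilon)$ are known under a Polyak-Łojasiewicz (PL) inequality [21], which excludes nonglobal stationary points.

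We ask what the complexity of this algorithm is on average over the noise, for the worst forward model. This is smoothed complexity in the sense of Spielman and Teng [17]. Smoothed bounds are known for gradient methods on zero-sum games [1]. Cortild and Cartis [6] obtain such bounds for gradient descent and Gauss-Newton under a different perturbation model. Their analysis of Gauss-Newton on nonconvex problems assumes gradient domination and radial monotonicity. Genericity theorems, such as Sard's theorem or those of [8], allow arbitrary nonconvexity but give no iteration count.

We answer the question for problems that may be arbitrarily nonconvex in $k$ unknowns, under the assumptions listed in the abstract.

- The expected number of iterations is $O(K^k\log(1/\epsilon))$, whatever the size of the residual (Theorem 3.1). The total number of unknowns does not enter.
- For almost all data, every run converges linearly, provided the Jacobian of the observation map is locally Lipschitz (Theorem 4.1).
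- For exact and Cauchy steps and $k\ge3$, the exponent $k$ cannot be lowered (Theorem 5.1 and Corollary 5.1). In particular, no bound polynomial in the dimension, the problem constants and $\log(1/\epsilon)$ holds, even with noise of unit size.

**Table 1.** Guarantees for Levenberg-Marquardt algorithms on problems with nonzero residual.

| | [4] | [21], under PL | This work |
|---|---|---|---|
| Data | arbitrary | arbitrary | noisy |
| Nonglobal stationary points | allowed | excluded | allowed |
| Dependence on $\epsilon$ | $\tilde O(\epsilon^{-2})$ | $O(\log(1/\epsilon))$ | $O(\log(1/\epsilon))$ in expectation |
| Linear rate | small residual | any residual | any residual, almost all data |

The upper bound rests on an averaged estimate for near-critical values, a notion due to Yomdin [20]. His deterministic estimates require high smoothness, whereas ours needs only a Lipschitz gradient. Its proof is a union bound over a grid, a device familiar from smoothed analysis [2].

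For the lower bound we build an objective on which descent measures the noise, stores its digits, and cancels it. The mechanism imitates an analog-to-digital converter, and the use of a clock variable goes back at least to Branicky [5]. The closest lower bounds we know concern gradient descent from a random starting point [9] and a discrete local search with perturbed weights [16].

Section 2 states the problem and the algorithm. Section 3 contains the complexity analysis and Section 4 the local convergence theory. The lower bound is proved in Section 5, and Section 6 concludes.

## 2 The Problem and the Levenberg-Marquardt Algorithm

Write $x=(u,w)\in\mathbb R^k\times\mathbb R^{n-k}$, with $1\le k\le n$. We consider

$$\min_x\ f_y(x):=\tfrac12\|F_y(x)\|^2,\qquad F_y(x):=\begin{pmatrix}G(u)-y\\ H(u,w)\end{pmatrix},\tag{1}$$

where $G:\mathbb R^k\to\mathbb R^d$ and $H$ are continuously differentiable and $y\in\mathbb R^d$ is the noisy data. The map $H$ collects the remaining residuals. Both $w$ and $H$ may be absent, in which case (1) is a general nonlinear regression problem.

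All norms are Euclidean. The Jacobian $J$ of $F_y$ does not depend on $y$. At an iterate $x_j$ we write $F_j$, $J_j$ and $g_j:=\nabla f_y(x_j)$, and we use the model

$$m_j(s):=\tfrac12\|F_j+J_js\|^2+\tfrac12\gamma_j\|s\|^2 .$$

We analyze the algorithm of [4] without change.

**Algorithm 1.** Choose $\eta\in(0,1)$, $\lambda>1$, $\mu_0\ge\mu_{\min}>0$ and $x_0$. Set $\bar\mu=\mu_0$. For $j=0,1,\dots$, as long as $g_j\ne0$:

1. Set $\gamma_j=\mu_j\|F_j\|^2$ and compute an approximate minimizer $s_j$ of $m_j$.
2. Set $\rho_j=\big(f_y(x_j)-f_y(x_j+s_j)\big)/\big(m_j(0)-m_j(s_j)\big)$.
3. If $\rho_j\ge\eta$, set $x_{j+1}=x_j+s_j$, choose $\mu_{j+1}\in[\max\{\mu_{\min},\bar\mu/\lambda\},\bar\mu]$, and then set $\bar\mu=\mu_j$. Otherwise set $x_{j+1}=x_j$ and $\mu_{j+1}=\lambda\mu_j$.

Iterations with $\rho_j\ge\eta$ are called *successful*, and $\mathcal S$ is the set of their indices. We denote by $j_\epsilon$ the first index with $\|g_j\|\le\epsilon$.

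**Assumption 2.1.** There is $\theta>0$ such that, for all $j$,
$$m_j(0)-m_j(s_j)\ge\frac\theta2\,\frac{\|g_j\|^2}{\|J_j\|^2+\gamma_j}.$$

This holds with $\theta=1$ for the exact minimizer, for the Cauchy step (the minimizer of $m_j$ along $-g_j$), and for truncated conjugate gradients started at zero.

## 3 Expected Iteration Complexity and Global Convergence

Fix $R>0$ and a nonempty set $Y\subset\mathbb R^d$ of data. Let $\mathcal L_y:=\{x:\|F_y(x)\|\le R\}$. The starting point is any point of $\mathcal L_y$, and it may depend on $y$.

**Assumption 3.1.** An open convex set $\Omega=U\times W$ contains $\mathcal L_y$ for all $y\in Y$, and $U$ lies in a ball of radius $D$. On $\Omega$, one has $\|J\|\le\kappa_J$, and $\nabla f_y$ is $\nu$-Lipschitz for all $y\in Y$.

**Assumption 3.2.** For all $u\in U$, one has $\|G'(u)z\|\ge\|z\|/M$ for all $z\in\mathbb R^k$, and $f_y(u,\cdot)$ is $\alpha$-strongly convex on $W$.

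If $k=n$ the second condition is void, and we set $\alpha=\nu$. In all cases $\chi:=\nu/\alpha\ge1$. The first condition is a differential analogue of the error bound of [4]. It concerns the observation map and does not bound the Hessian of $f_y$ away from singularity.

**Assumption 3.3.** The vector $y$ is random, and its orthogonal projection on any $k$-dimensional subspace has a density bounded by $\sigma^{-k}$.

Gaussian noise with covariance $s^2I$ and arbitrary mean satisfies this with $\sigma=\sqrt{2\pi}\,s$. We define

$$K:=\frac{25\,\chi M(\kappa_JR+4\nu D)}{\sigma\sqrt k},\qquad \gamma_{\max}:=\max\{\mu_0R^2,\lambda\nu\},\qquad c_0:=\frac{\eta\theta}{2(\kappa_J^2+\gamma_{\max})}.$$

We begin with the deterministic facts that we need.

**Lemma 3.1.** Let Assumptions 2.1 and 3.1 hold, and let $y\in Y$. Then $\gamma_j\le\gamma_{\max}$ for all $j$, and
$$f_y(x_j)-f_y(x_{j+1})\ge c_0\|g_j\|^2\qquad(j\in\mathcal S).\tag{2}$$
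Either the algorithm stops at a stationary point, or $g_j\to0$. If $0<\epsilon<\kappa_JR$ and $S$ successful iterations precede $j_\epsilon$, then
$$j_\epsilon\le2S+2\log_\lambda\frac{\gamma_{\max}\kappa_J^2}{\mu_0\epsilon^2}.\tag{3}$$

*Proof.* Suppose that $\gamma_j\ge\nu$, and let $\vartheta\in[0,1]$. If $x_j+\vartheta s_j\in\Omega$, then the Lipschitz bound and the convexity of $m_j$ give
$$f_y(x_j+\vartheta s_j)\le m_j(\vartheta s_j)\le m_j(0).$$
Such a point lies in the closed set $\mathcal L_y\subset\Omega$. Hence the segment cannot leave the open set $\Omega$, and $\rho_j\ge1$.

It follows that $\gamma_{j+1}\le\lambda\nu$ after an unsuccessful iteration. After a successful one, $\mu_{j+1}\le\mu_l$ for some $l\le j$, and so $\gamma_{j+1}\le\gamma_l$, because the residual norm does not increase. By induction $\gamma_j\le\gamma_{\max}$, and Assumption 2.1 gives (2). Thus $\sum_{j\in\mathcal S}\|g_j\|^2<\infty$. Every run of unsuccessful iterations is finite, so $g_j\to0$ unless the algorithm stops.

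For (3) we may assume $S\ge1$. Let $\mu^{(i)}$ be the value of $\mu$ at the $i$-th successful iteration, with $\mu^{(-1)}=\mu^{(0)}=\mu_0$. The run of trials ending with this iteration starts from a value at least $\mu^{(i-2)}/\lambda$. It therefore contains at most $1+\log_\lambda(\mu^{(i)}/\mu^{(i-2)})$ unsuccessful iterations. Summing over $i$ gives
$$j_\epsilon\le2S+\log_\lambda\big(\mu^{(S)}\mu^{(S-1)}/\mu_0^2\big).$$
For $j<j_\epsilon$ we have $\|F_j\|\ge\epsilon/\kappa_J$, and so $\mu_j\le\gamma_{\max}\kappa_J^2/\epsilon^2$. ∎

Since (2) gives $S\le R^2/(2c_0\epsilon^2)$, the bound $O(\epsilon^{-2})$ holds for all data. That argument allows the values of $f_y$ at iterates with small gradient to fill the whole interval $[0,R^2/2]$. We now show that, for random data, they can occupy only a few short intervals. Define the set of near-critical values
$$\mathcal C_y(\delta):=\{f_y(x):\ x\in\mathcal L_y,\ \|\nabla f_y(x)\|\le\delta\}.$$

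**Proposition 3.1.** Let Assumptions 3.1–3.3 hold, and let $0<\delta\le\kappa_JR$. There is a measurable function $Z_\delta\ge0$ with $\mathbb E\,Z_\delta(y)\le K^k$ such that, for every $y\in Y$, the set $\mathcal C_y(\delta)$ is covered by at most $Z_\delta(y)$ intervals of length $12\chi^2\delta^2/\nu$.

*Proof.* Cover $U$ by at most $(1+4\nu D/\delta)^k$ balls of radius $\delta/(2\nu)$. Say that a pair $(x,y)$, with $x=(u,w)$, *belongs to* one of these balls $B$ if
$$y\in Y,\qquad x\in\mathcal L_y,\qquad u\in B,\qquad\|\nabla f_y(x)\|\le\delta .$$

Let $(x,y)$ and $(x',y')$ belong to the same ball. The partial gradient $\nabla_wf$ does not depend on the data, and $(u,w')\in\Omega$. Strong convexity gives
$$\alpha\|w-w'\|\le\|\nabla_wf(u,w)-\nabla_wf(u,w')\|\le2\delta+\nu\|u-u'\|\le3\delta .$$
Hence $\|x-x'\|\le4\delta/\alpha$. This has two consequences.

First, if $y=y'$, then
$$|f_y(x)-f_y(x')|\le\delta\|x-x'\|+\tfrac\nu2\|x-x'\|^2\le12\chi^2\delta^2/\nu .$$
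So for fixed data, each ball contributes at most one interval to $\mathcal C_y(\delta)$.

Second, for any $y$ and $y'$,
$$\|G'(u')^\top(y-y')\|=\|\nabla f_y(x')-\nabla f_{y'}(x')\|\le(\delta+4\chi\delta)+\delta\le6\chi\delta .$$

Discard the balls to which no pair belongs. For each remaining ball $B$, fix one pair $(x_B,y_B)$ that belongs to it. Let $P_B$ be the orthogonal projector on the range of $G'(u_B)$, which has dimension $k$. By Assumption 3.2 and the last inequality, $B$ can contribute to $\mathcal C_y(\delta)$ only if
$$\|P_B(y-y_B)\|\le6\chi M\delta .\tag{4}$$

Let $Z_\delta(y)$ be the number of balls that satisfy (4). Neither $P_B$ nor $y_B$ is random, and the unit ball of $\mathbb R^k$ has volume at most $(2\pi e/k)^{k/2}$. Assumption 3.3 therefore gives
$$\mathbb E\,Z_\delta(y)\le\Big(1+\frac{4\nu D}{\delta}\Big)^k\Big(\frac{6\sqrt{2\pi e}\,\chi M\delta}{\sigma\sqrt k}\Big)^k\le K^k.\qquad∎$$

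The bound does not depend on $\delta$. Each halving of the gradient norm thus has a bounded expected cost.

**Theorem 3.1.** Let Assumptions 2.1 and 3.1–3.3 hold, and let $0<\epsilon<\kappa_JR$. There is a measurable function $N_\epsilon\ge0$ with
$$\mathbb E\,N_\epsilon(y)\le\Big(1+\frac{48\chi^2}{\nu c_0}\Big)\,K^k\,\Big\lceil\log_2\frac{\kappa_JR}{\epsilon}\Big\rceil$$
such that, for every $y\in Y$, every run of Algorithm 1 started in $\mathcal L_y$ satisfies
$$\#\{j\in\mathcal S:\|g_j\|>\epsilon\}\le N_\epsilon(y),\qquad j_\epsilon\le2N_\epsilon(y)+2\log_\lambda\frac{\gamma_{\max}\kappa_J^2}{\mu_0\epsilon^2}.$$

*Proof.* Let $\delta_i=2^{-i}\kappa_JR$ and $I=\lceil\log_2(\kappa_JR/\epsilon)\rceil$. Since $\|g_j\|\le\kappa_JR$, an iterate with $\|g_j\|>\epsilon$ satisfies $\delta_i/2<\|g_j\|\le\delta_i$ for one $i\in\{0,\dots,I-1\}$.

Consider the successful iterations that correspond to a given $i$. Their objective values lie in $\mathcal C_y(\delta_i)$. By (2) and monotonicity, any two of these values differ by more than $c_0\delta_i^2/4$. Each interval of Proposition 3.1 therefore contains at most $1+48\chi^2/(\nu c_0)$ of them. We may take
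$$N_\epsilon=\Big(1+\frac{48\chi^2}{\nu c_0}\Big)\sum_{i=0}^{I-1}Z_{\delta_i},$$
and the bound on $j_\epsilon$ follows from (3). ∎

When $y\in Y$ almost surely, the theorem bounds the expected number of iterations. For unbounded noise one takes for $Y$ a large ball, and it bounds the expectation restricted to the event $y\in Y$.

The count of successful iterations uses only (2). It holds equally for gradient descent and for any other monotone method with this sufficient decrease.

**Example 3.1 (data assimilation).** Let $F(x)=(x-x_b,\ \mathcal H(x)-z)$, with background $x_b$ and observations $z$, and let $\Phi=\frac12\|\mathcal H-z\|^2$. Suppose that $\mathcal H'$ is bounded and that $\nabla\Phi$ is $\beta$-Lipschitz. Suppose also that $\Phi(x)+\frac12x^\top Ax$ is convex for some $A\succeq0$ with at most $k$ eigenvalues above $1/2$. This always holds with $k=n$.

Let $u$ consist of the $k$ leading coordinates in an eigenbasis of $A$, and let $y$ be the same coordinates of $x_b$. Then $G(u)=u$, $M=1$, $\alpha=1/2$ and $\nu=1+\beta$. If $y$ lies in a ball of radius $r>0$, we can take $D=R+2r$. For the usual start $x_0=x_b$, the number $R$ only has to bound the initial misfit.

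None of these quantities involves $n$. The bound is therefore independent of the mesh whenever they are, which is the situation targeted by likelihood-informed subspaces [7]. The algorithm needs no knowledge of $A$.

**Example 3.2 (noise and injectivity are both needed).** Let $F_y(x)=(x-y,\cos x)$ on $\mathbb R$. For $y$ uniform on an interval, Theorem 3.1 gives $\mathbb E\,j_\epsilon=O(\log(1/\epsilon))$.

For $y=0$, the gradient is $\frac23x^3+O(x^5)$ and $\gamma_j\ge\mu_{\min}$. Any step that decreases the model satisfies $\|s_j\|\le2\|g_j\|/\gamma_j$. Hence $|x_{j+1}|\ge|x_j|-O(|x_j|^3)$, and $j_\epsilon=\Omega(\epsilon^{-2/3})$ for small $x_0\ne0$.

The same argument applies to $F_y(x)=2+x^4-y$ for every $y\in[-1,1]$. So the first condition of Assumption 3.2 cannot be dropped.

## 4 Local Convergence

We next show that almost all data give a linear rate, with no condition on the size of the residual. For twice continuously differentiable maps, the following lemma is a classical consequence of Sard's theorem. We use its Lipschitz form: a Lipschitz map $\Psi$ from a ball of $\mathbb R^k$ to $\mathbb R^k$ is differentiable almost everywhere, and $\operatorname{vol}\Psi(E)\le\int_E|\det\Psi'|$ for measurable $E$ [10, Chapter 3].

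**Lemma 4.1.** Let Assumptions 3.1 and 3.2 hold, and let $G'$ be locally Lipschitz. For Lebesgue almost every $y\in Y$, each stationary point $x^*\in\mathcal L_y$ has a neighborhood on which $\|x-x^*\|\le C\|\nabla f_y(x)\|$ for some constant $C$.

*Proof.* Let $U_0$ be the set of $u\in U$ for which $\nabla_wf(u,\cdot)$ has a zero $w(u)\in W$. If $k=n$, let $U_0=U$. By strong convexity, $U_0$ is open, and $w(\cdot)$ is unique and $\chi$-Lipschitz. Put $p_y(u)=\nabla_uf_y(u,w(u))$.

Cover $U_0$ by countably many closed balls $B\subset U_0$, on each of which some $k$ rows of $G'(u)$ form an invertible matrix $A(u)^\top$. On one such ball, split $y=(y^1,y^2)$, where $y^1$ corresponds to these rows. Then
$$p_y(u)=A(u)\big(\Psi_{y^2}(u)-y^1\big),$$
where $\Psi_{y^2}:B\to\mathbb R^k$ is Lipschitz.

Fix $y^2$. The points where $\Psi_{y^2}$ is not differentiable, or has a singular derivative, have a null image. So for almost every $y^1$, each zero $u^*\in B$ of $p_y$ satisfies
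$$\liminf_{u\to u^*}\frac{\|p_y(u)\|}{\|u-u^*\|}>0 .$$
The set of $y$ for which this fails is the projection of a Borel set, and hence is Lebesgue measurable. By Fubini's theorem it is null. We discard these null sets for all the balls.

Finally, for $x=(u,w)$ near $x^*=(u^*,w(u^*))$,
$$\|w-w(u)\|\le\|\nabla f_y(x)\|/\alpha,\qquad\|p_y(u)\|\le(1+\chi)\|\nabla f_y(x)\| .$$
Since $\|x-x^*\|\le(1+\chi)\|u-u^*\|+\|w-w(u)\|$, the result follows. ∎

**Theorem 4.1.** Let Assumptions 2.1, 3.1 and 3.2 hold, and let $G'$ be locally Lipschitz. For almost every $y\in Y$, the set $X^*$ of stationary points in $\mathcal L_y$ is finite. Moreover, along the successful iterations of every infinite run started in $\mathcal L_y$, the values $f_y(x_j)$ converge Q-linearly and $\operatorname{dist}(x_j,X^*)$ tends to zero R-linearly. If the limiting residual is nonzero, the iterates converge R-linearly to a point of $X^*$.

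*Proof.* The set $\mathcal L_y$ is compact, because $U$ is bounded and $f_y$ is strongly convex in $w$. By Lemma 4.1 and compactness, $X^*$ is finite and $\operatorname{dist}(x,X^*)\le C\|\nabla f_y(x)\|$ on $\mathcal L_y$.

Let $f_\infty=\lim f_y(x_j)$, and let $\bar x_j\in X^*$ be nearest to $x_j$. Since $g_j\to0$ and $X^*$ is finite, $f_y(\bar x_j)=f_\infty$ for large $j$. For large $j\in\mathcal S$, (2) then gives
$$f_y(x_j)-f_\infty\le\frac{\nu C^2}2\|g_j\|^2\le\frac{\nu C^2}{2c_0}\big(f_y(x_j)-f_y(x_{j+1})\big).$$
This is Q-linear convergence of the values. By (2), $\|g_j\|$ decreases R-linearly, and so does $\operatorname{dist}(x_j,X^*)$. If $f_\infty>0$, then $\|s_j\|\le2\|g_j\|/\gamma_j\le\|g_j\|/(\mu_{\min}f_\infty)$, which proves the last claim. ∎

## 5 A Matching Lower Bound

The factor $K^k$ comes from a union bound over the whole domain. One might expect a single trajectory to do much better. We show that it need not.

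**Theorem 5.1.** There is an absolute constant $c$ with the following property. Let $k\ge3$ and $q\ge2$ be integers, and put $\Lambda=k\ln q$. There is a $C^\infty$ map $H:\mathbb R^k\to\mathbb R^{k+3}$ such that the problem
$$F_y(x)=(x-y,\ H(x)),\qquad y\text{ uniform on }Y=[-1,1]^k,\qquad x_0=0,$$
satisfies the following.

(a) Assumptions 3.1–3.3 hold with $n=k$, $M=1$, $\sigma=2$, $\max\{\kappa_J^2,\nu\}\le c\Lambda^3$, $\max\{R,D\}\le cq\Lambda^4$ and $K\le cq\Lambda^7$. Moreover, $x_0\in\mathcal L_y$, and $\|F_y\|\ge q\Lambda^3$ everywhere.

(b) With probability at least $1-q^{-k}$, every sequence
$$x_{j+1}=x_j-(\omega J_j^\top J_j+\gamma_jI)^{-1}g_j,\qquad\omega\in\{0,1\},\quad\gamma_j\ge\underline\gamma\ge c\Lambda^4,\tag{5}$$
satisfies
$$\|g_j\|\ge q^{-k}\exp\Big(-\frac{2j}{\underline\gamma\,q^k}\Big)\qquad\text{for all }j\ge0 .$$

The choice $\omega=1$ gives exact LM steps, and $\omega=0$ gives gradient descent with arbitrary step lengths up to $1/\underline\gamma$.

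**Corollary 5.1.** Suppose that $\mu_{\min}q^2\Lambda^2\ge c$, and apply Algorithm 1 with exact steps, or with Cauchy steps, to this problem. With probability at least $1-q^{-k}$,
$$j_\epsilon\ge\tfrac12\,\mu_{\min}q^2\Lambda^6\;q^k\ln(q^{-k}/\epsilon)\qquad\text{for all }\epsilon<q^{-k}.$$

*Proof.* By (a), $\gamma_j\ge\mu_{\min}q^2\Lambda^6\ge c\Lambda^4$. Rejected steps do not move the iterate. A Cauchy step has the form (5) with $\omega=0$ and a parameter at least $\gamma_j$. Now apply (b). ∎

On the same problem, Theorem 3.1 gives $O\big(q^2\Lambda^8(cq\Lambda^7)^k\log(1/\epsilon)\big)$ as $\epsilon\to0$, with a constant that depends only on the parameters of the algorithm. The two bounds differ by a factor $\Lambda^{O(k)}$. For fixed $k$ this is a power of $\log q$, so the exponent of $K$ is exact.

For $q=2$ and $\epsilon=2^{-k-1}$, all problem constants are polynomial in $k$. Yet at least $2^k$ iterations are needed when $k$ is large.

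### 5.1 The construction

Write $x=(t,a,b_1,\dots,b_{k-2})$ and $y=(y_t,y_a,y_1,\dots,y_{k-2})$. The coordinate $t$ is a clock, and the $b_i$ are registers. Together they hold a trial value $T$ for $y_a$. The coordinate $a$ feels the force
$$e:=y_a-T,$$
and it repeatedly reports the sign of $e$, which is used to improve $T$. Once $0<e<q^{1-k}$, the clock stops and $a$ is released into a valley of curvature $q^{-k}$.

Below, $C$ denotes absolute constants. We fix the following smooth functions.

- A nondecreasing step $\psi$, equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$.
- A staircase $\Xi$, with $\Xi(z+1)=\Xi(z)+1$, $\Xi=0$ on $[-\frac14,\frac14]$, and $0\le\Xi'\le4$.
- The periodic potential $\Theta(z)=-\frac{20}\pi\cos2\pi z$.

We also fix three smooth force profiles $\phi_0,\phi_1,\phi_2$, with derivatives bounded by $C$. All three equal $-a$ for $a\le-7$. For $a\ge10$ all three equal
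$$(1-\psi(a-11))\,a+\psi(a-11)\,q^{-k}(14-a).$$
In between, we require

- $\phi_0(a)=-a$ on $[-7,8]$;
- $\phi_1(a)=a$ on $[-4,4]$, and $\phi_1(a)=-a$ on $[7,8]$;
- $\phi_2(a)=a$ on $[-4,10]$.

Put $V_l(a)=-\int_0^a(\phi_l(z)+z)\,dz$. The differences $V_l-V_0$ are bounded by $C$.

Starting at $t=0$, divide the $t$-axis into *rounds*, each made of six *slots* of length $\ell=c_1\Lambda\ge10$. The absolute constant $c_1$ is chosen below. There are first $q$ *counting rounds* for $b_1$, then $q$ for $b_2$, and so on up to $b_{k-2}$. They are followed by *scanning rounds* numbered $0,\dots,2q$. In total there are $qk+1$ rounds.

The functions $\tau,p_1,p_2,\xi_1,\dots,\xi_{k-2}$ of $t$ vanish for $t\le0$. They are constant except in the following slots, where they change along a rescaled copy of $\psi$.

| Slot | Counting round for $b_i$ | Scanning round $\iota$ |
|---|---|---|
| 1 | no change | $\tau$ moves to $q^{2-k}-\iota q^{1-k}$ |
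| 2 | no change | no change |
| 3 | $p_1$ rises from 0 to 1 | $p_2$ rises from 0 to 1 |
| 4 | no change | no change |
| 5 | $\xi_i$ increases by 1 | no change |
| 6 | $p_1$ returns to 0 | $p_2$ returns to 0 |

Let $\Pi(t)$ vanish except in the middle of slot 5 of each scanning round. There it is a translate of a fixed smooth bump, supported in an interval of length 4, whose slope equals 6 on an interval of length 1. Define
$$T(t,b)=\tau(t)+\sum_{i=1}^{k-2}q^{-i}\,\Xi(b_i),$$
and the $k+3$ functions
$$\begin{aligned}
r_1&=-\tfrac12t^2-3t,\qquad r_2=V_0(a),\qquad r_3=\sum_{l=1,2}p_l(t)\big(V_l(a)-V_0(a)\big),\\
r_4&=a\,T(t,b),\qquad r_5=\psi(a-8)\,\Pi(t),\\
r_{5+i}&=\psi(a)\,\Theta(b_i-\xi_i(t))+(1-\psi(a))\,\Theta(b_i+\xi_i(t))-\tfrac12b_i^2 .
\end{aligned}$$
When $\xi_i(t)$ is an integer, $r_{5+i}=\Theta(b_i)-\frac12b_i^2$.

Call a point *regular* if
$$0\le t\le6\ell(qk+1),\qquad-8\le a\le q+14,\qquad|b_i|\le q+1,\qquad|e|\le1,$$
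and if, in addition, $a\le8$ or $\nabla T=0$ at that point.

Put $e_0=q^{-2k}$. We choose $c_1$ so large that
$$\frac{\ell-1}5>1+5\ln\frac6{e_0},\qquad|\xi_i'|\le\frac15,\qquad\Big|\sum_{l\ne1,5}\partial_tr_l\Big|\le\frac12\ \text{ at regular points}.\tag{6}$$
This is possible because at most one function in the table changes at a time, and its derivative is at most $C/\ell$.

All regular points lie in the interior of a ball about the origin of radius $R_0=c_2q\Lambda^2$, with $c_2$ absolute. Let $\zeta$ be a smooth cutoff that equals 1 on this ball and vanishes outside the ball of radius $2R_0$, with $|\zeta|\le1$, $\|\nabla\zeta\|\le C/R_0$ and $\|\nabla^2\zeta\|\le C/R_0^2$. We set
$$H_l=\big(c_3q^2\Lambda^6+2\zeta r_l\big)^{1/2},\qquad l=1,\dots,k+3 .$$

*Proof of Theorem 5.1(a).* On the ball of radius $2R_0$, all the Hessians $\nabla^2r_l$ are bounded by $C$, except that $\|\nabla^2r_4\|\le C+CR_0/q\le C\Lambda^2$. The values and gradients at the origin are bounded by $C$. Hence, on $\mathbb R^k$,
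$$|\zeta r_l|\le Cq^2\Lambda^6,\qquad\|\nabla(\zeta r_l)\|\le Cq\Lambda^4,\qquad\|\nabla^2(\zeta r_l)\|\le C\Lambda^2 .$$
For a large absolute $c_3$, it follows that $q\Lambda^3\le H_l\le Cq\Lambda^3$ and $\|\nabla H_l\|\le C\Lambda$. Moreover,
$$f_y=\tfrac12\|x-y\|^2+\zeta\sum_lr_l+\text{const}.$$
Since $k\le C\Lambda$, we obtain $\kappa_J^2\le C\Lambda^3$ and $\nu\le C\Lambda^3$. Take $R=\max_{y\in Y}\|F_y(0)\|\le Cq\Lambda^4$, and let $U$ be the open ball about the origin of radius $D=R+2\sqrt k$. The bound on $K$ follows. ∎

### 5.2 The trajectory

Let $\phi(t,a)=\phi_0(a)+\sum_{l=1,2}p_l(t)(\phi_l(a)-\phi_0(a))$. At a regular point,
$$-\partial_tf_y=y_t+3-\sum_{l\ge2}\partial_tr_l,\qquad-\partial_af_y=e+\phi(t,a)-\sum_{l\ge5}\partial_ar_l.\tag{7}$$
Call a regular point *quiet* if $\nabla T=0$ there and $\partial_ar_l=0$ for all $l\ge5$.

**Lemma 5.1.** Let $c$ be large enough, and let $s$ be the step (5) at a regular point. For each coordinate $i$,
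$$s_i=h_iv_i,\qquad v_i=-\partial_if_y-E_i,\qquad\frac1{2\gamma_j}\le h_i\le\frac1{\gamma_j},\qquad|E_i|\le\frac12,\qquad|s_i|\le\frac1{100}.$$
At a quiet point, the following also hold.

(i) $|E_a|\le|a|/2$, and $E_a=0$ if $a\ge10$.

(ii) If $e\ne0$ and $ea\ge0$, then $e(a+s_a)\ge0$.

*Proof.* Let $Q=\omega J^\top J+\gamma_jI$. Row $i$ of $Qs=-g_j$ gives the stated form, with $h_i=1/Q_{ii}$ and $E_i=\sum_{i'\ne i}Q_{ii'}s_{i'}$.

At a regular point every partial derivative of $f_y$ is bounded by $C$. Hence $\|s\|\le C\sqrt k/\gamma_j$ and $|E_i|\le\kappa_J^2\|s\|$. Since $\kappa_J^2\le C\Lambda^3$ and $\gamma_j\ge c\Lambda^4$, the bounds on $h_i$, $E_i$ and $s_i$ follow.

For $i\ne a$ we have $Q_{ai}=\omega\sum_l\partial_ar_l\,\partial_ir_l/H_l^2$. At a quiet point only $l=3$ contributes, so
$$|E_a|\le|\partial_ar_3|\,\kappa_J\|s\| .$$
Now $|\partial_ar_3|\le C|a|$, and $\partial_ar_3=0$ for $a\ge10$. This proves (i).

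Finally $|\phi(t,a)|\le C|a|$, so $a+s_a$ differs from $a+h_ae$ by at most $C|a|/\gamma_j\le|a|$. This proves (ii). ∎

We call $v_i$ the *velocity* of coordinate $i$, and $1/\gamma_j$ the *duration* of step $j$. Since steps are short, a coordinate cannot cross an interval of length $1/10$ on which its velocity points backwards. We call such an interval a *barrier*.

*Proof of Theorem 5.1(b).* Assume that
$$\operatorname{dist}(y_a,\ q^{1-k}\mathbb Z)\ge e_0.\tag{8}$$
This fails with probability $2q^{-k-1}\le q^{-k}$.

We follow the iterates through the slots. The five steps below form a single induction on $j$, which also shows that every iterate is regular. Claims about the end of a slot apply if the clock gets there.

*Step 1: the clock.* As long as $\partial_tr_5=0$, (6), (7) and Lemma 5.1 give $1\le v_t\le5$ and $\|g_j\|\ge1$. The clock then visits the slots in order. Before it leaves a slot, the steps taken in that slot have total duration at least $(\ell-1)/5$.

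*Step 2: the registers.* Give each $b_i$ a *target* $\beta_i$, initially 0. The target is a constant integer, except in slot 5 of a counting round for $b_i$. Step 3 shows that in such a slot $|a|\ge3$ and $a$ has a fixed sign. There we let $\beta_i$ change by $\operatorname{sign}(a)$ times the change in $\xi_i$.

By the periodicity of $\Theta$, in all cases
$$v_{b_i}=y_i-40\sin2\pi(b_i-\beta_i)-a\,\partial_{b_i}T-E_{b_i}.$$
At regular points $|a\,\partial_{b_i}T|\le16$. If $\frac1{10}\le|b_i-\beta_i|\le\frac15$, the velocity therefore points towards the target and has size at least $23-1-16-\frac12>5$. The register then moves by at least $2/\gamma_j$, whereas the target moves by at most $1/\gamma_j$, by (6). Hence $|b_i-\beta_i|\le\frac15$ at all times.

Two consequences follow. When the targets are integers and $\tau$ is not changing, $\nabla T=0$ and $T\in q^{1-k}\mathbb Z$, so that $|e|\ge e_0$ by (8). While a target or $\tau$ is moving, $e$ stays between its old and new values.

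*Step 3: one round.* The interval $[-8,-7]$ is always a barrier that keeps $a\ge-8$. When $p_2=0$, the interval $[7,8]$ is a barrier that keeps $a\le8$.

Suppose that a round starts with $|a|\le8$. This bound persists through slots 1 and 2. In slots 2–4 the iterates are quiet and $e$ is constant. Suppose first that $e\ge e_0$.

In slot 2 the profile is $\phi_0$. While $a<0$, Lemma 5.1(i) gives $v_a\ge e_0+|a|/2$. Each step then multiplies $2e_0+|a|\le10$ by at most $1-1/(4\gamma_j)$. By (6), $a$ becomes nonnegative before the slot ends. By Lemma 5.1(ii), it stays nonnegative through slots 2–4.

In slot 4 we have $v_a\ge e_0+a/2$ on $[0,4]$ in a counting round, and on $[0,10]$ in a scanning round. On these intervals each step multiplies $2e_0+a$ by at least $1+1/(4\gamma_j)\ge\exp(1/(5\gamma_j))$. By (6), before the slot ends, $a$ has reached 3 in a counting round and 10 in a scanning round.

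If $e\le-e_0$, the symmetric argument shows that $a\le0$ at the end of slot 2, and that $a$ reaches $-3$ by the end of slot 4. There are thus three outcomes.

- *A counting round for $b_i$.* In slots 4 and 5, the intervals $\pm[3,4]$ are barriers that keep $|a|\ge3$, because the outward velocity there is at least $3-1-\frac12$. So $a$ keeps the sign that $e$ had in slots 2–4. The round replaces $e$ by $e-q^{-i}\operatorname{sign}e$, and $|a|\le8$ throughout.
- *A scanning round with $e<0$.* As long as $a\le0$, the iterates in slots 3–6 are quiet and $r_5$ vanishes near them. By Lemma 5.1(ii), $a$ stays nonpositive. The clock proceeds to the next round, with $|a|\le8$.
- *A scanning round with $e>0$.* The coordinate $a$ reaches 10 before the end of slot 4. This is the last round, and we treat it in Step 5.

*Step 4: the noise is cancelled.* Initially $|e|=|y_a|\le1$. A counting round for $b_i$ replaces $|e|$ by a number at most $\max\{|e|-q^{-i},\,q^{-i}\}$. By induction on $i$, after the $q$ rounds for $b_i$ we have $|e|\le q^{-i}$. Each target moves by at most $q$ in total.

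Let $e'$ be the value of $e$ after all the counting rounds, so that $|e'|\le q^{2-k}$. In scanning round $\iota$, once $\tau$ has moved,
$$e=e'-q^{2-k}+\iota q^{1-k}.$$
By (8) this is never zero. It is negative for $\iota=0$ and positive for $\iota=2q$. The first scanning round with $e>0$ therefore has
$$0<e<q^{1-k}.$$
Up to that round, $|e|\le1$ throughout.

*Step 5: the valley.* Consider the iterates from the first one with $a\ge10$ onwards. While $a\ge10$ we have $r_5=\Pi(t)$. The clock advances until it meets the support of $\Pi$ in slot 5. The interval on which $\Pi'=6$ is a barrier for it, because $v_t\le5-6$ there. To the left of the support its velocity is positive.

The clock therefore never reaches slot 6 and never retreats to an earlier slot. So $e$ is constant, the iterates are quiet, and Lemma 5.1(i) gives
$$v_a=-\partial_af_y=e+\phi_0(a).$$

For $10\le a<12$ this is at least $2q^{-k}$. For $a\ge12$ it equals $q^{-k}(a^*-a)$, where
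$$a^*=14+q^ke\in(14,\ 14+q).$$
The first iterate with $a\ge12$ has $a^*-a\ge1$. From then on, each step multiplies $a^*-a$ by
$$1-h_aq^{-k}\ \ge\ \exp\big(-2/(\underline\gamma\,q^k)\big).$$
In particular $a$ remains in $[10,a^*)$, which completes the induction.

Before $a$ reaches 10 we have $\|g_j\|\ge1$, by Step 1. Afterwards $\|g_j\|\ge|\partial_af_y|\ge q^{-k}\exp(-2j/(\underline\gamma q^k))$. ∎

## 6 Conclusions

We have determined how noise in the data changes the complexity of the Levenberg-Marquardt algorithm. Under Assumptions 2.1 and 3.1–3.3, the worst-case bound $O(\epsilon^{-2})$ becomes $O(K^k\log(1/\epsilon))$ in expectation, for residuals of any size and with no change to the algorithm. For exact and Cauchy steps and $k\ge3$, the exponent $k$ is exact. What governs the expected cost is thus the number of directions in which the problem can be nonconvex.

The lower bound concerns the iterations (5). It makes no claim about other algorithms or about truncated conjugate gradient steps. It forces about $1/\epsilon$ iterations in dimension $\log_2(1/\epsilon)$, and we have not determined whether $\epsilon^{-2}$ can be forced in such a dimension. Problems with constraints are also left open.
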